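# Positional Equilibria in Differential Games with Independent Control Directions: Three Agents Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Plaksin and Kalev used Isaacs's condition to justify Q-learning with pure policies in zero-sum differential games. They noted that no comparable condition is known to give an equilibrium in positional (feedback) policies in general multi-agent games. We give such a condition: the agents' control directions are linearly independent. We consider finite-horizon games with control-affine dynamics, convex action sets, and running costs that are additive in the agents' actions and convex in each agent's own action. With at least three agents, for every $\varepsilon>0$, every compact set of states and every sufficiently fine time partition, there are pure memoryless policies that form an $\varepsilon$-Nash equilibrium from every position in that set. The policies depend on the partition. They withstand all measurable deviations, and also velocity disturbances whose size does not depend on the partition. No smoothness of value functions is assumed. With two agents, the same holds outside a set of states of measure $\varepsilon$. This exception cannot be removed: we construct a game with linear dynamics that meets all the assumptions and has no such $10^{-3}$-equilibrium for any sufficiently fine partition.

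## 1. Introduction

A policy learned by a Q-network maps the current state to an action. In a general Markov game, equilibrium policies of this kind must be randomized, so they guarantee a payoff only on average. Plaksin & Kalev (2024) showed that continuous dynamics remove this difficulty in the zero-sum case. If Isaacs's condition holds and the value function is continuously differentiable, then for small time steps a single Q-function gives both agents pure near-optimal policies.

Their paper ends by naming the obstacle to going further: for general multi-agent differential games, no simple and broad condition is known that provides an equilibrium in positional policies. This is an old difficulty. One wants policies that are pure, memoryless, and in equilibrium from every position. The last requirement matters because a learned policy is evaluated wherever the other agents drive the state. The general existence theorems for deterministic games give up at least one of the three requirements.

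We study games with control-affine dynamics, convex action sets, and running costs that are additive in the actions and convex in each agent's own action. Our contributions are the following.

- **Existence.** If the control directions are linearly independent and there are at least three agents, all three requirements can be met up to any $\varepsilon>0$, on any compact set and for every sufficiently fine partition (Theorem 4.1a). The dimension is arbitrary and the dynamics may be nonlinear.

- **Robustness.** The result holds in the differential game itself and in its Euler discretization. It survives disturbances of the velocity of a fixed size as the time step tends to zero.

- **The threshold is exact.** With two agents, the conclusion holds outside a set of arbitrarily small measure (Theorem 4.1b), but it can fail on that set by a constant, for every fine partition (Theorem 4.2).

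## 2. Related Work

Equilibria for a given initial position can be built from punishments (Kononenko, 1976; Tolwinski et al., 1986; Kleimenov, 1993). The punishments need not be credible, so these policies need not be an equilibrium from other positions.

The closest result to ours is due to Averboukh (2015). For two agents with separated dynamics and terminal payoffs, he constructs strategies that form an equilibrium from every initial position. They carry an internal state, a guide, which is initialized at the start of the play. Averboukh (2019) obtains approximate equilibria using a public random signal. Our policies use neither an internal state nor randomness.

Memoryless equilibria are usually sought from a system of Hamilton–Jacobi equations. This works with nondegenerate noise (Bensoussan & Frehse, 2000) and in some deterministic games on the line (Cardaliaguet & Plaskacz, 2003; Bressan & Shen, 2004). In higher dimensions the deterministic system is generically ill-posed (Bressan, 2011). Numerical work bounds the equilibrium error given an equilibrium of the discretized game (de Frutos et al., 2021), or given small residuals in this system (Adams et al., 2026). We know of no published existence theorem that covers the games of Theorem 4.1.

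Our proofs borrow several ideas. The guide is due to Krasovskii & Subbotin (1988). Approximation by turn-based games goes back to Friedman (1971) and, beyond the zero-sum case, to Malafeev (1974). Barlo et al. (2009) encode history in rich action sets of repeated games, and the case of more than two players is special there too. Our counterexample combines the entry game of Selten (1978) with the dilemma that Isaacs (1965) found on dispersal surfaces.

## 3. Positional Differential Games

Let $(\tau,w)\in[0,T)\times\mathbb R^n$. We consider $N\ge2$ agents controlling the system

$$
\dot x=f(t,x,u):=A(t,x)+\sum_{j=1}^N B_j(t,x)u_j,\qquad x(\tau)=w. \tag{1}
$$

Agent $j$ chooses $u_j(t)\in\mathcal U_j$ to minimize

$$
J_j=\sigma_j(x(T))+\int_\tau^T\sum_{l=1}^N f^0_{jl}(t,x(t),u_l(t))\,dt. \tag{2}
$$

Throughout, we assume the following.

- Each $\mathcal U_j\subset\mathbb R^{n_j}$, $n_j\ge1$, is compact and convex with nonempty interior.
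- The functions $A$, $B_j$, $\sigma_j$, $f^0_{jl}$ are locally Lipschitz in all arguments, and $A$, $B_j$ grow at most linearly in $x$.
- Each $f^0_{jj}$ is convex in its last argument.

Since the actions enter additively, every game with costs $\langle s_j,f\rangle+\sum_l f^0_{jl}$ has a pure equilibrium. So the direct analogue of Isaacs's condition always holds here. Our condition concerns the matrix $B=[B_1\,|\cdots|\,B_N]$:

$$
\operatorname{rank}B(t,x)=n_1+\dots+n_N\qquad\text{for all }(t,x). \tag{3}
$$

For example, it holds for a smooth mechanical system in which different agents apply forces to different degrees of freedom, however these are coupled.

Let $\Delta=\{0=t_0<\dots<t_{m+1}=T\}$, $\Delta t_i=t_{i+1}-t_i$ and $d(\Delta)=\max_i\Delta t_i$. A *positional policy* is any function $\pi_j:\Delta\times\mathbb R^n\to\mathcal U_j$. Agent $j$ *follows* $\pi_j$ if

$$
u_j(t)=\pi_j(t_i,x(t_i)),\qquad t\in[t_i,t_{i+1}).
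$$

A *$\gamma$-motion* is a solution of $\dot x=f(t,x,u(t))+\omega(t)$ with measurable controls and a measurable disturbance satisfying $\|\omega(t)\|\le\gamma$. The *exploitability* of a profile $\pi$ at a position $(\tau,w)\in\Delta\times\mathbb R^n$ is

$$
\mathcal E^\gamma(\pi;\tau,w)=\max_j\Big(\sup_{\text{all follow }\pi}J_j-\inf_{\text{all but }j\text{ follow }\pi}J_j\Big),
$$

where both extrema are over $\gamma$-motions from $(\tau,w)$. For $\gamma=0$, this is the most that one agent can gain by deviating. For $\gamma>0$, the disturbance may also hurt an agent that follows its policy and help one that deviates.

Learning algorithms use the discrete-time game

$$
x_{i+1}=x_i+\Delta t_i f(t_i,x_i,u^i),\qquad
J_j^\Delta=\sigma_j(x_{m+1})+\sum_i\Delta t_i\sum_l f^0_{jl}(t_i,x_i,u^i_l). \tag{4}
$$

We write $\mathcal E^\Delta(\pi;\tau,w)$ for the largest gain from a unilateral deviation in this game.

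## 4. Approximate Equilibria in Positional Policies

**Theorem 4.1.** *Let condition (3) hold. For every compact set $D\subset\mathbb R^n$ and every $\varepsilon>0$, there exist $\gamma,\delta>0$ with the following property. For every partition with $d(\Delta)\le\delta$, there is a profile $\pi$ of positional policies such that*

$$
\mathcal E^\gamma(\pi;t_i,w)\le\varepsilon,\qquad \mathcal E^\Delta(\pi;t_i,w)\le\varepsilon \tag{5}
$$

*a) for all $(t_i,w)\in\Delta\times D$, if $N\ge3$;*

*b) for all $t_i\in\Delta$ and $w\in D\setminus\mathcal N_i$, where each $\mathcal N_i$ has Lebesgue measure at most $\varepsilon$, if $N=2$.*

The theorem is proved in Appendices A–C. Part a) gives approximate Markov perfect equilibria in pure policies. The same policies serve every system whose right-hand side is uniformly within $\gamma$ of $f$.

The next theorem, proved in Appendix D, shows that the sets $\mathcal N_i$ are needed.

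**Theorem 4.2.** *There is a two-agent game (1), (2) satisfying (3), with $n=6$, $\mathcal U_1=\mathcal U_2=[-1,1]$, no running costs, and $A$, $B$ smooth and independent of $x$, that has the following property. For some compact set $D$ and some $\delta>0$, every partition with $d(\Delta)\le\delta$ and every pair $\pi$ of positional policies satisfy*

$$
\sup_{\Delta\times D}\mathcal E^0(\pi;\cdot)>10^{-3},\qquad \sup_{\Delta\times D}\mathcal E^\Delta(\pi;\cdot)>10^{-3}.
$$

Changing each cost by at most $10^{-4}$ changes exploitability by at most $2\cdot10^{-4}$. The failure therefore persists for suitable polynomial terminal costs and strictly convex control costs.

**Remark 4.3.** Add a third agent with zero cost to the game of Theorem 4.2. If $B_3=0$, there is still no equilibrium, so (3) cannot be dropped from Theorem 4.1a. If instead this agent moves a new coordinate, $\dot z_3=u_3$, that enters no cost, then Theorem 4.1a applies. Thus a bystander can restore the equilibrium.

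**Remark 4.4.** Let $N\ge3$. Let $Q_j(t_i,x,u)$ be the cost in (4) of playing $u$ once and following $\pi$ afterwards. This vector Q-function satisfies the Bellman equation for $\pi$ exactly. On $\Delta\times D$, the profile $\pi(t_i,x)$ is a pure $\varepsilon$-equilibrium of the stage game $Q(t_i,x,\cdot)$, as sought in Nash Q-learning (Hu & Wellman, 2003). Moreover, along any unilateral deviation from $\Delta\times D$, the signed one-step gains sum to at most $\varepsilon$, because their sum is the total gain. This bounds the total error, rather than the error per unit time used by Plaksin and Kalev.

## 5. Construction of the Policies

We first construct an equilibrium with a public memory whose size does not grow as $d(\Delta)\to0$. We then store this memory in the state. In this section, $D$ is fixed and (3) is assumed.

### 5.1. An Equilibrium with Bounded Memory

An *automaton* consists of a set of *records*, an initial record $s^0(t_i,x)$ for each position with $t_i<T$ and $x\in D$, a nominal action profile $a(s)$ for each record $s$, and update maps $\Phi_i$. Along a motion, the record evolves by

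$$
s_{i+1}=\Phi_{i+1}(s_i,x(t_{i+1})).
$$

Given $\theta,\gamma_0>0$, agent $j$ *complies* on step $i$ if its control on that step is a constant within $\theta$ of $a_j(s_i)$. A *legal history* is a $\gamma_0$-motion between two nodes of $\Delta$, possibly equal, that starts in $D$ with the initial record and has at most one non-complying agent on each step.

The non-complying agent may change from step to step. We must allow this, since a position reached by one agent's deviation has to withstand another's.

**Lemma 5.1.** *For every $\varepsilon>0$, there exist $\theta,\gamma_0,\delta_0\in(0,1]$ and an integer $M$ such that every partition with $d(\Delta)\le\delta_0$ admits an automaton with at most $M$ records and the following property. Take a legal history ending at $t_i<T$ and an agent $j$. Take two $\gamma_0$-continuations to time $T$: in the first all agents comply, and in the second all but $j$ comply. Then the cost of $j$ from $t_i$ onward in the first exceeds that in the second by at most $\varepsilon$.*

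The automaton runs a turn-based copy of the game, the guide, which has a pure subgame-perfect equilibrium. Real agents replay their moves in the guide with a small lag. When an agent has made enough unplanned moves, one of them is entered into the guide as that agent's deviation, which cannot benefit it there. Each such entry advances the guide's clock. The lag stays bounded because the total time spent deviating, summed over the agents, is at most the elapsed time.

### 5.2. Storing the Record in the State

**Lemma 5.2.** *For every integer $M\ge2$ and $\theta\in(0,1]$, there exist $\gamma_1,\delta_1\in(0,1]$ such that every partition with $d(\Delta)\le\delta_1$ admits maps $\mathrm{rd}_j(t_i,\cdot):\mathbb R^n\to\{0,\dots,M-1\}$, $i\ge1$, with the following properties.*

*a) Let $(t_i,x)$, $t_i<T$, lie on a $1$-motion starting in $D$. For every $a_j\in\mathcal U_j$ and every symbol $s$, agent $j$ has an action within $\theta$ of $a_j$ that, held on step $i$, ensures $\mathrm{rd}_j(t_{i+1},x(t_{i+1}))=s$. This holds for every $\gamma_1$-motion from $(t_i,x)$, whatever the other agents do.*

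*b) Each level set of $\mathrm{rd}_j(t_i,\cdot)$ in $D$ has measure at most $C/M$, where $C$ depends only on the game and $D$.*

At each step, every agent writes the current record in this way. With three agents, a majority vote recovers the record after any single deviation.

## 6. A Two-Agent Environment

We now define the game of Theorem 4.2. Let $\beta\ge0$ be a smooth function supported in $[1/4,3/4]$ with integral $1$. Put $\beta_k(t)=\beta(t-k)$, $\nu=10^{-4}$ and $T=7$. The state is $x=(p,q,z_1,z_2,e,g)$, and

$$
\begin{aligned}
\dot p&=\beta_0(2u_1+u_2)+4\beta_1(u_2-1), &\quad \dot z_1&=(\nu+4\beta_3)u_1, &\quad \dot e&=2\beta_5u_2,\\
\dot q&=-\beta_0(2u_1+u_2)+4\beta_2(u_2-1), &\quad \dot z_2&=(\nu+4\beta_4)u_2, &\quad \dot g&=2\beta_6u_1.
\end{aligned}\tag{6}
$$

Condition (3) holds because of the coordinates $z_1,z_2$. Let $\bar e$ and $\bar g$ be $e$ and $g$ clipped to $[0,1]$. Let the score $\Theta(x)$ be

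$$
\min\big\{\max\{\min\{p,q\},\,|z_1|-1\},\ 1-|z_2|\big\}
$$

clipped to $[-1/2,1/2]$. The costs are

$$
\sigma_1=\bar g\,(\Theta+\bar e-\bar g),\qquad \sigma_2=\bar e\,(2\bar g-1). \tag{7}
$$

Phase $k$ is the period in which $\beta_k$ is active. In phases 5 and 6, agent 2 decides whether to enter, and agent 1 then decides whether to fight. In any approximate equilibrium, one of them wins and the other loses by a fixed margin. Phases 3 and 4 prevent the winner from depending on earlier values of $z_1,z_2$, so these coordinates cannot serve as memory. Phases 1 and 2 make the winning region of agent 2 monotone. Phase 0 is a pursuit, and it necessarily contains a position where whoever predicts the other's action wins.

## 7. Limitations

Theorem 4.1 is an existence result, not a practical algorithm. The number of records is very large, and $\gamma$ and $\delta$ are correspondingly small. The policies depend on the partition, oscillate on a spatial scale proportional to the time step, and require all agents to observe the same state. We do not obtain one profile that works for all partitions.

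Dependent control directions and running costs that are not additive in the actions are not covered.

Theorem 4.2 concerns pure policies and exploitability that is uniform over positions. By Theorem 4.1b, the failure can be confined to a small set. In our example both agents act on $(p,q)$, and we do not settle the case of two agents with entirely separate dynamics.

## Impact Statement

This work is theoretical. It shows that memoryless agents can coordinate through small perturbations of a shared state, which may matter when multi-agent systems are audited.

## A. Appendix

We prove Lemma 5.1.

By linear growth, there is a closed ball $X$ containing the $1$-neighborhood of every $1$-motion and every Euler polygon that starts within distance $1$ of $D$. In Appendices A–C, the constants $C$ and $O(\cdot)$ depend only on the game and $X$. By (3), the left inverse $B^+=(B^\top B)^{-1}B^\top$ is bounded and Lipschitz on $[0,T]\times X$.

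**Parameters.** Let $\theta$ be small, with $1/\theta$ an integer. Choose finite $\theta$-nets $\mathcal A_j\subset\mathcal U_j$, and put

$$
\kappa=\max_j|\mathcal A_j|,\qquad R=1+N(\kappa+1)+\kappa(\kappa+2).
$$

Choose an integer $K$ so large that $\eta=T/K$ satisfies $\kappa R\eta\le\theta$, $\sqrt n\,\eta^2\le1$ and (A.1) below. Put $\gamma_0=\eta$ and $\delta_0=\eta^2$.

Let $\tau_k$ be the first node of $\Delta$ that is at least $k\eta$. *Round* $k$ is the interval $[\tau_k,\tau_{k+1}]$. Its length is within $\eta^2$ of $\eta$, and in particular at least $\eta/2$. We write $[x]$ for a nearest point of $\eta^2\mathbb Z^n$.

**The guide.** For a *root* $(k_0,y_*)$, consider the following finite game with perfect information. For $k=k_0,\dots,K-1$, agents $1,\dots,N$ choose actions $b_j^k\in\mathcal A_j$ one after another. The profile $b^k$ is applied in (1) on $[k\eta,(k+1)\eta)$, starting from $y(k_0\eta)=y_*$. The costs are (2).

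Fix a pure subgame-perfect equilibrium by backward induction. We also allow rounds $k\ge K$, which affect no cost and in which the equilibrium actions are fixed arbitrarily.

For a list $L=(b^{k_0},\dots,b^{k-1})$, let $\Gamma_j(L)$ be the total cost of agent $j$ when the equilibrium is played after $L$. The *regular extension* $L^*$ appends one round of equilibrium play. The *$(j,b)$-extension* $L^{j,b}$ appends a round in which $j$ plays $b$ and the others use their equilibrium strategies. Subgame perfection gives

$$
\Gamma(L^*)=\Gamma(L),\qquad \Gamma_j(L^{j,b})\ge\Gamma_j(L). \tag{A.0}
$$

**The automaton.** A record contains a root, a list $L$, the index of the current round, a lattice point $\hat x$, a nominal profile $a\in\prod_j\mathcal A_j$, a set of flagged agents, and *balances* $Z_j(b)$ for $b\in\mathcal A_j$. Whenever a profile $(b_1,\dots,b_N)$ is appended to $L$, each $Z_j(b_j)$ increases by $1$. The *lead* $\ell$ is the length of $L$ minus the number of rounds closed so far. The rules below keep $\sum_bZ_j(b)=\ell$ for every $j$.

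At a position $(t_i,x)$ with $\tau_{k_0-1}\le t_i<\tau_{k_0}$, the initial record has root $(k_0,[x])$, an empty list, zero balances and an arbitrary fixed nominal profile. It is unchanged until $\tau_{k_0}$. Each round $k=k_0,\dots,K-1$ is then processed as follows.

1. *Opening*, at $\tau_k$. Store $\hat x=[x(\tau_k)]$ and clear the flags. If $\ell=0$, replace $L$ by $L^*$. Now $\ell\ge1$, so we can choose each $a_j$ with $Z_j(a_j)>0$.

2. *Monitoring*, at each node $t\in(\tau_k,\tau_{k+1}]$. Compute
$$
(\xi_1,\dots,\xi_N)(t)=B^+(k\eta,\hat x)\big(x(t)-\hat x-(t-\tau_k)f(k\eta,\hat x,a)\big).
$$
Flag an unflagged agent $j$ if $\|\xi_j(t)\|>\theta\eta+2\theta(t-\tau_k)$. At the moment $j$ is flagged, if $Z_j(b)\le-2$ for some $b$, replace $L$ by $L^{j,b}$ for one such $b$.

3. *Closing*, at $\tau_{k+1}$, after monitoring and before the next opening. Put $\hat u_j=a_j+\xi_j(\tau_{k+1})/(\tau_{k+1}-\tau_k)$. Choose $v_j\in\mathcal A_j$ and $\lambda_j\in\{0,\theta,2\theta,\dots,1\}$ such that
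$$
\sum_j\lambda_j\le1,\qquad \|(1-\lambda_j)a_j+\lambda_jv_j-\hat u_j\|\le(4+\operatorname{diam}\mathcal U_j)\,\theta.
$$
We require $\lambda_j=0$ if $j$ is unflagged, and $\lambda_j=1$ if $j$ is the only flagged agent. Subtract $1-\lambda_j$ from $Z_j(a_j)$, and then $\lambda_j$ from $Z_j(v_j)$.

We write $\mu_j^k$ for the probability measure on $\mathcal A_j$ that gives mass $1-\lambda_j$ to $a_j$ and mass $\lambda_j$ to $v_j$ in round $k$. All claims below concern legal histories.

**Step 1: a complying agent is not flagged.** Define $\xi(t)$ by the same formula for all $t$ in the round. There $x(t)-\hat x=O(\eta)$, so $\xi(\tau_k)=O(\eta^2)$ and $\dot\xi=u-a+O(\eta)$. For small $\eta$,

$$
\|\xi_j(\tau_k)\|\le\theta\eta/4,\qquad \|\dot\xi_j-(u_j-a_j)\|\le\theta/2. \tag{A.1}
$$

On a step where $j$ complies, $\|\xi_j\|$ therefore grows more slowly than the threshold. Hence *an agent can become flagged only at the end of a step on which it did not comply*.

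**Step 2: closing is possible.** Let $\bar u_j^k\in\mathcal U_j$ be the average control of $j$ over round $k$. By (A.1), $\|\hat u_j-\bar u_j^k\|\le\theta$.

If $j$ is unflagged, then $\|\hat u_j-a_j\|\le4\theta$. If $j$ is the only flagged agent, take $v_j$ nearest to $\bar u_j^k$.

If several agents are flagged, let $\lambda_j^0$ be the fraction of the round during which $j$ does not comply. Legality gives $\sum_j\lambda_j^0\le1$. Let $v_j^0\in\mathcal U_j$ be its average control during that time. Then $\bar u_j^k$ is within $\theta$ of $(1-\lambda_j^0)a_j+\lambda_j^0v_j^0$. For each flagged agent, round $\lambda_j^0$ down to a multiple of $\theta$ and take $v_j$ nearest to $v_j^0$.

So a valid choice always exists. Any valid choice satisfies

$$
\bar u_j^k=\int b\,d\mu_j^k(b)+O(\theta). \tag{A.2}
$$

**Step 3: the balances are bounded.** Put $c_j=\sum_b\max\{0,-1-Z_j(b)\}$. No extension increases any $c_j$, and a $(j,b)$-extension made by rule 2 lowers $c_j$ by exactly $1$.

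At closing, $Z_j(a_j)$ is still positive, so the first subtraction leaves $c_j$ unchanged. The second raises $c_j$ by at most $\lambda_j$.

We claim that always $c_j\le\kappa+1$. Indeed, $c_j$ can rise only at the closing of a round in which $j$ was flagged, and then by at most $1$. Just after that flag was processed, we had $c_j\le\kappa$: either all balances of $j$ exceeded $-2$, or $c_j$ had just been lowered by $1$.

Now consider $\ell+\sum_jc_j$. It does not increase under a $(j,b)$-extension. It does not increase at closing, since $\ell$ drops by $1$ and $\sum_j\lambda_j\le1$. A regular extension is made only when $\ell=0$. Consequently

$$
0\le\ell\le1+N(\kappa+1).
$$

Since $Z_j(b)\ge-(\kappa+2)$ and $\sum_bZ_j(b)=\ell$, we also get $|Z_j(b)|\le R$.

The list thus has length at most $K+R$, and the balances are bounded multiples of $\theta$. So the number of records occurring in legal histories is bounded by some $M$ independent of $\Delta$. We keep only these records. On inputs for which the rules fail or lead outside this set, $\Phi_i$ leaves the record unchanged.

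**Step 4: the motion stays near the guide.** Consider a legal history that runs to time $T$. Since $\ell\ge0$, its final list contains $b^{k_0},\dots,b^{K-1}$. Let $y(\cdot)$ be the corresponding guide motion, and put $y_k=y(k\eta)$.

Just after round $k-1$ is closed, the list extends $\ell\le R$ rounds beyond it. The bound on the balances therefore gives, for all $j,b,k$,

$$
\Big|\sum_{r=k_0}^{k-1}\big(\mu_j^r(\{b\})-\mathbf 1[b_j^r=b]\big)\Big|\le2R.
$$

Let $\varphi(t,x,b)$ be either $B_j(t,x)b$ or $f^0_{lj}(t,x,b)$. For each $b$, the sequence $\varphi(k\eta,y_k,b)$ is bounded and has total variation $O(1)$. Summation by parts shows that, over any range of consecutive rounds,

$$
\eta\sum_k\Big(\int\varphi(k\eta,y_k,b)\,d\mu_j^k(b)-\varphi(k\eta,y_k,b_j^k)\Big)=O(\kappa R\eta)=O(\theta). \tag{A.3}
$$

Because $f$ is affine in $u$,

$$
\begin{aligned}
x(\tau_{k+1})-x(\tau_k)&=\eta f(k\eta,x(\tau_k),\bar u^k)+O(\eta^2),\\
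y_{k+1}-y_k&=\eta f(k\eta,y_k,b^k)+O(\eta^2).
\end{aligned}
$$

Also $x(\tau_{k_0})-y_{k_0}=O(\eta)$. Summing and using (A.2) and (A.3), we obtain

$$
\|x(\tau_k)-y_k\|\le C\theta+C\eta\sum_{r=k_0}^{k-1}\|x(\tau_r)-y_r\|.
$$

Gronwall's inequality now gives

$$
x(\tau_k)-y_k=O(\theta),\qquad k_0\le k\le K. \tag{A.4}
$$

**Step 5: comparison of costs.** Let the given history end at $t_i$ with list $L$. Let $k_1$ be the first index with $\tau_{k_1}>t_i$. The list $L$ already contains all guide rounds before $k_1$. So the running cost $P_j$ of agent $j$ in those guide rounds is the same for both continuations. Both continuations extend the history legally. Denote their final lists by $L'$ and $L''$.

By Step 1, the first continuation makes only regular extensions, and the second makes only regular and $(j,b)$-extensions. By (A.0),

$$
\Gamma_j(L')=\Gamma_j(L)\le\Gamma_j(L''). \tag{A.5}
$$

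Consider a round $k\ge k_1$ of the second continuation. An agent $l\ne j$ is never flagged in it. Thus $\mu_l^k$ is the point mass at $a_l$, and $u_l(t)$ stays within $\theta$ of $a_l$. For agent $j$ we have $\lambda_j\in\{0,1\}$, so $\mu_j^k$ is a point mass too. By (A.2), it lies within $O(\theta)$ of $\bar u_j^k$.

Apply (A.4), and Jensen's inequality to $f^0_{jj}$. The running cost of $j$ in this round is at least

$$
\eta\sum_l\int f^0_{jl}(k\eta,y_k,b)\,d\mu_l^k(b)-C\theta\eta.
$$

In the first continuation, all agents comply, and the running cost equals the corresponding sum up to $O(\theta\eta)$. The interval $[t_i,\tau_{k_1}]$ contributes $O(\eta)$ in both cases.

Sum over the rounds, using (A.3) for the running costs and (A.4) for the terminal cost. This gives

$$
J_j^{\rm first}\le\Gamma_j(L')-P_j+C\theta,\qquad J_j^{\rm second}\ge\Gamma_j(L'')-P_j-C\theta.
$$

Together with (A.5), this proves the lemma once $2C\theta\le\varepsilon$. ∎

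## B. Appendix

We prove Lemma 5.2.

Let $\psi_j(t,x)$ be the row of $B^+(t,x)$ that corresponds to the first component $u_{j,1}$ of $u_j$. Thus $\langle\psi_j,Bu\rangle=u_{j,1}$ for every profile $u$.

The set $\mathcal U_j$ contains a segment parallel to the first axis. Contract this segment toward $a_j$. We see that, while staying within $\theta$ of $a_j$, agent $j$ can give $u_{j,1}$ any value in an interval $I_0$ of length $h_0=c\theta$. Here $c>0$ depends only on the action sets. Put

$$
h_r=h_0(2M)^{-r},\qquad r=1,\dots,2^n.
$$

Tile $\mathbb R^n$ by half-open cubes of a small side $\rho$. Color the cubes with $1,\dots,2^n$ according to the parities of their integer indices. A ball of radius $\rho/3$ meets at most one cube of each color. For $x'$ in a cube with center $x_c$ and color $r$, define

$$
\mathrm{rd}_j(t_{i+1},x')=\left\lfloor\frac{\langle\psi_j(t_i,x_c),x'\rangle}{h_r\,\Delta t_i}\right\rfloor\bmod M.
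$$

**Proof of a).** If $\delta_1$ is small relative to $\rho$, the next state $x'$ lies within $\rho/3$ of $x$. Suppose agent $j$ holds the action $u_j$. For each cube meeting that ball, and whatever the others do,

$$
\frac{\langle\psi_j(t_i,x_c),x'\rangle}{\Delta t_i}=\zeta_c+u_{j,1}+O(\rho+\delta_1+\gamma_1), \tag{B.1}
$$

where $\zeta_c=\langle\psi_j(t_i,x_c),\,x/\Delta t_i+A(t_i,x)\rangle$ depends only on the current position and the cube. Choose $\rho$, and then $\delta_1$ and $\gamma_1$, so that the error in (B.1) is less than $h_{2^n}/2$.

We construct nested intervals $I_0\supset I_1\supset\dots\supset I_{2^n}$ with $|I_r|=h_r$. Suppose a cube of color $r$ meets the ball. The interval $\zeta_c+I_{r-1}$ has length $2Mh_r$, so it contains an interval $[kh_r,(k+1)h_r]$ with $k\equiv s\pmod M$. Let $I_r$ be this interval shifted by $-\zeta_c$. If no cube of color $r$ meets the ball, choose $I_r\subset I_{r-1}$ arbitrarily.

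Take $u_{j,1}$ to be the midpoint of $I_{2^n}$. By (B.1), the reader returns $s$, whichever cube contains $x'$.

**Proof of b).** Since $\langle\psi_j,Bu\rangle=u_{j,1}$ and $B$ is bounded, some coordinate of $\psi_j(t_i,x_c)$ is at least $1/C$ in absolute value. Along that coordinate direction, the formula for the reader is periodic, with period at most $\rho$ if $\delta_1$ is small. Each symbol occupies a fraction $1/M$ of a period, and hence at most $2/M$ of the cube. The cubes that meet $D$ lie in $X$, which proves the bound. ∎

## C. Appendix

We prove Theorem 4.1.

Apply Lemma 5.1 with $\varepsilon/2$. Identify the records with symbols and apply Lemma 5.2. Put $\gamma=\min\{\gamma_0,\gamma_1\}$ and take $\delta\le\min\{\delta_0,\delta_1\}$. Call a triple $(t_i,x,s)$ *attainable* if some legal history ends at $(t_i,x)$ with record $s$.

**Proof of a).** We assign a record $s(t_i,x)$ to positions with $t_i<T$ as follows.

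- Suppose $i\ge1$, at least two of $\mathrm{rd}_1,\mathrm{rd}_2,\mathrm{rd}_3$ return the same record $s^-$ at $(t_i,x)$, and $(t_i,x,\Phi_i(s^-,x))$ is attainable. Then put $s(t_i,x)=\Phi_i(s^-,x)$.
- Otherwise, if $x\in D$, put $s(t_i,x)=s^0(t_i,x)$.

In both cases the resulting triple is attainable. Let $\pi_j(t_i,x)$ be the action from Lemma 5.2a that is within $\theta$ of $a_j(s(t_i,x))$ and writes the symbol $s(t_i,x)$. At positions with no assigned record, define $\pi_j$ arbitrarily. These policies are positional.

Start at a position in $\Delta\times D$ before time $T$, and fix a legal history that ends at its triple. Consider a $\gamma$-motion in which all agents except possibly $j$ follow $\pi$.

On the first step, the followers comply, so the history stays legal. At least two of agents 1, 2, 3 write the current record. The next position is therefore assigned exactly the record given by the automaton. By induction, this holds at every step.

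Thus the motion is a continuation in which all agents except possibly $j$ comply. If $j$ also follows $\pi_j$, then all comply. Lemma 5.1 gives $\mathcal E^\gamma\le\varepsilon/2$. At time $T$, exploitability is zero.

**Proof of b).** Apply Lemma 5.2 with $M'>M$ symbols, and call the $M'-M$ extra symbols *blank*. Each agent uses the rule above with its own reader in place of the majority. A blank leads to the second case.

Let $\mathcal N_0=\varnothing$. For $i\ge1$, let $\mathcal N_i$ be the set of points of $D$ at which some reader is not blank. Its measure is at most $2CM/M'$, which is at most $\varepsilon$ for large $M'$.

From a position outside $\mathcal N_i$, both agents start with the initial record. A follower always reads back what it wrote, so its record evolves by the automaton whatever the other agent does. If both follow, their records coincide. Lemma 5.1 again gives $\mathcal E^\gamma\le\varepsilon/2$.

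**The discrete-time game.** The polygon through the points of a play of (4) is a $Cd(\Delta)$-motion. Its cost (2) differs from $J_j^\Delta$ by $O(d(\Delta))$. Decreasing $\delta$ gives the second inequality in (5) in both cases. ∎

## D. Appendix

We prove Theorem 4.2 for the game (6), (7).

All deviations below are constant on the steps of $\Delta$. The *weight* of $\beta_k$ on step $i$ is $\int_{t_i}^{t_{i+1}}\beta_k\,dt$ in the differential game, and $\beta_k(t_i)\Delta t_i$ in the game (4). With this convention, one proof covers both games.

Choose $\delta$ so small that the following hold.

- Each weight is at most $0.01$.
- The weights of each $\beta_k$ sum to a number in $[0.99,1.01]$.
- There are nodes $s_0=0,s_1,\dots,s_7=7$ with $|s_k-k|\le1/8$.

Then $\beta_k$ has nonzero weight only between $s_k$ and $s_{k+1}$.

Let $C_0$ bound the speed in (6) in the maximum norm. We consider only positions with $\|x\|_\infty\le100+C_0t_i$. This family is preserved by all motions. Let $D$ be a cube containing all these states.

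Suppose that $\pi$ has exploitability at most $10^{-3}$ on $\Delta\times D$. Put $\alpha=0.002$.

**Step 1: there is always a winner.** Take a state at time $s_5$ with $e=g=0$, and let $\Theta$ denote its score. The score changes by at most $3\nu$ afterwards. Consider any motion from this state in which both agents follow $\pi$ from $s_6$ onward.

At $s_6$, the value $\bar e$ is final. Put $\mu=\Theta+\bar e-1$. Up to an error of $3\nu$,

$$
\sigma_1=\bar g(1-\bar g)+\bar g\mu.
$$

From $s_6$, agent 1 can secure either $\bar g=0$ or $\bar g=1$. Since $10^{-3}+6\nu\le\alpha$, it follows that

$$
\bar g(1-\bar g)+\big(\bar g\mu-\min\{0,\mu\}\big)\le\alpha. \tag{D.1}
$$

Both terms on the left are nonnegative. According as $\bar g\le1/2$ or not, we get one of

$$
\text{(A)}\quad \bar g\le2\alpha,\ \ \mu\ge-2\alpha;\qquad\qquad \text{(F)}\quad \bar g\ge1-2\alpha,\ \ \mu\le2\alpha.
$$

Now let both agents follow $\pi$ from $s_5$.

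In case (A), we have $\bar e\ge1/2-2\alpha$. Hence $\sigma_2\le-0.49$ and $\sigma_1\ge-0.01$. We say that agent 2 *wins*.

In case (F), we have $\sigma_2\ge0.99\,\bar e\ge0$. Agent 2 could secure cost $0$ by keeping $e=0$, so $\bar e\le\alpha$. Then $\mu\le-1/2+\alpha$, and (D.1) gives $\sigma_1\le-0.49$. We say that agent 1 wins.

Thus the winner's cost is at most $-0.49$, and the loser's cost is at least $-0.01$. Moreover,

$$
\Theta<-2\alpha\ \Rightarrow\ \text{agent 1 wins},\qquad \Theta>2\alpha\ \Rightarrow\ \text{agent 2 wins}. \tag{D.2}
$$

The first implication holds because $\mu<-2\alpha$ excludes (A). For the second, agent 2 could make $\bar e=1$ and return to $\pi_2$ at $s_6$. This excludes (F) and gives it a cost of at most $-1+4\alpha$, so it cannot be the loser.

**Step 2: the winner can keep winning.** From now on, $t_i\le s_5$ and $e=g=0$. Let $W_i(x)\in\{1,2\}$ be the winner when both agents follow $\pi$ from $(t_i,x)$. For $t_i<s_5$,

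$$
W_i(x)=j\iff\text{agent }j\text{ has an action giving }W_{i+1}(x')=j\text{ against every action of the other}. \tag{D.3}
$$

Indeed, if $W_i(x)=j$, then $\pi_j(t_i,x)$ is such an action. Otherwise the loser would gain at least $0.48$ by deviating for one step. The converse holds because both agents cannot have such an action.

We use two consequences. First, if a fixed control of agent $j$ always leads to a later position won by $j$, then $j$ wins the current position. Second, since the increments in (6) do not depend on the state, independence of $W$ from a coordinate propagates backward in time.

**Step 3: the coordinates $z_1,z_2$ do not affect the winner.** Let $j\in\{1,2\}$. Between $s_{j+2}$ and $s_{j+3}$, agent $j$ moves only $z_j$. Suppose two states $x,\tilde x$ at time $s_{j+2}$ differ only in $z_j$, by at most $1$. Suppose that $j$ wins at $x$ and loses at $\tilde x$.

*Claim.* Some motion from $x$ keeps $j$ winning and changes $z_j$ by more than $2.9$ by time $s_{j+3}$.

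By symmetry, assume $\tilde z_j<z_j$. Run two motions together. In the motion from $x$, agent $j$ follows $\pi_j$. In the motion from $\tilde x$, the other agent follows its policy, and it uses the same actions in the first motion. In the second motion, agent $j$ makes the two next states equal if it can, and otherwise plays $+1$.

By Step 2, the two motions keep different winners, so they never meet. Hence agent $j$ always plays $+1$ in the second motion, and $\tilde z_j<z_j$ throughout. Since $\tilde z_j$ grows by at least $3.96$, the claim follows.

Apply the claim with $j=2$ to states at $s_4$ with $|z_2|\le1/2$. The resulting motion would have $|z_2|>2$ at $s_5$, where agent 1 wins by (D.2). This is a contradiction. So the winner at $s_4$ does not depend on $z_2\in[-1/2,1/2]$.

For these states, put $\phi=\max\{\min\{p,q\},|z_1|-1\}$. By (D.2), agent 1 wins if $\phi<-3\alpha$. If $\phi>3\alpha$, then agent 2 wins, as the control $u_2=0$ shows.

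Now consider states at $s_3$ with $|z_1|,|z_2|\le1/4$. Until $s_4$ we have $|z_2|\le1/2$, so the winner does not depend on $z_2$. It does not depend on $z_1$ either. Otherwise the claim with $j=1$ would give a state at $s_4$ that is won by agent 1 and has $\phi>1$.

Thus the winner at these states depends only on $(p,q)$. Using $u_1=0$ for the second implication, we get

$$
\min\{p,q\}>3\alpha\ \Rightarrow\ \text{agent 2 wins},\qquad \min\{p,q\}<-3\alpha\ \Rightarrow\ \text{agent 1 wins}. \tag{D.4}
$$

For $t_i\le s_3$, we restrict attention to $|z_1|,|z_2|\le\nu t_i$. By (D.3), $W_i$ then depends only on $(p,q)$.

**Step 4: monotonicity.** Between $s_1$ and $s_3$, agent 1 does not affect $(p,q)$. Agent 2 can lower $p$ and $q$ by arbitrary amounts, up to bounds that exceed $7.9$, and cannot raise them. By (D.3), agent 2 wins at $s_1$ exactly when it can reach a point that it wins at $s_3$.

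So (D.4) also holds at $s_1$. Furthermore, at $s_1$,

$$
\text{agent 2 wins at }(p,q),\quad p\le p'\le7,\quad q\le q'\le7\quad\Rightarrow\quad\text{agent 2 wins at }(p',q'). \tag{D.5}
$$

Indeed, the winning point reached from $(p,q)$ has both coordinates at least $-3\alpha$, so it is also reachable from $(p',q')$.

**Step 5: the pursuit.** Write $(p,q)=(r+y,r-y)$ with $r\in[0.1,0.9]$. Before $s_1$, the value $r$ is constant and

$$
y'=y+b_i(2u_1+u_2),
$$

where $b_i$ is the weight of $\beta_0$. Let $\Omega_i(r)$ be the set of $y$ at which agent 2 wins at time $t_i$. Let $\ell_i(r)$ be the supremum of the half-lengths of intervals contained in $\Omega_i(r)$.

Denote the value of $\ell_i(r)$ at time $s_1$ by $\varrho(r)$. By (D.4) and (D.5),

$$
|\varrho(r)-r|\le3\alpha,\qquad \varrho(r')-\varrho(r)\ge r'-r\quad\text{for }r'>r. \tag{D.6}
$$

For fixed $r$, relation (D.3) gives two facts.

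(i) If $y\in\Omega_i$, then $\Omega_{i+1}$ contains an interval $[y+v-2b_i,\,y+v+2b_i]$ with $|v|\le b_i$. In particular, it contains $[y-b_i,y+b_i]$. So if $\Omega_i\ne\varnothing$, then $\ell_{i+1}\ge2b_i$ and $\ell_i\le\ell_{i+1}-b_i$.

(ii) If $y\notin\Omega_i$, then $\Omega_{i+1}$ misses an interval $[y+u-b_i,\,y+u+b_i]$ with $|u|\le2b_i$. This is impossible when $[y-b_i,y+b_i]\subset\Omega_{i+1}$. So if $\ell_{i+1}>b_i$, then $\Omega_i\ne\varnothing$ and $\ell_i\ge\ell_{i+1}-b_i$.

Let $S_i$ be the sum of the weights $b_k$ over the steps from $t_i$ to $s_1$. Suppose $t_i<s_1$ and $\varrho(r)>S_i$. Backward induction with (i) and (ii) gives $\Omega_i\ne\varnothing$ and $\ell_{i+1}=\varrho(r)-S_{i+1}$. By (i), $\varrho(r)\ge S_{i+1}+2b_i=S_i+b_i$. Therefore $\varrho$ takes no value in

$$
F=\bigcup_{i:\ t_i<s_1}(S_i,\,S_i+b_i)\subset[0,1.02].
$$

The intervals $[S_i-b_i,S_i]$ with $b_i>0$ cover $[0,S_0]$. If $(S_i,S_i+b_i)$ lies in a component $(c,c')$ of $F$, then $[S_i-b_i,S_i]\subset[2c-c',c']$. Hence $S_0\le2|F|$, and so $|F|\ge0.495$.

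The range of $\varrho$ lies in $[0,1.02]\setminus F$, so its outer measure is at most $0.525$. But by (D.6), the inverse of $\varrho$ is $1$-Lipschitz and maps this range onto $[0.1,0.9]$. The range therefore has outer measure at least $0.8$. This contradiction proves the theorem. ∎
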